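# The Submodular $p$-Matchoid Secretary Problem: Ratio $1/p$ Is Nearly Optimal for Shortlists of Size up to $2^{k/p}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the submodular secretary problem with shortlists, items arrive in random order. An online algorithm places some of them on a shortlist, and at the end it selects a feasible subset of that list. For monotone submodular objectives and $p$-matchoid constraints of rank $k$, Shadravan obtained a competitive ratio of about $1/(p+1)$ with a shortlist of size $O(k)$.

We show that this ratio is nearly optimal. For all $k\ge p\ge2$, no algorithm with a shortlist of size at most $2^{k/p}$ has competitive ratio above $2^{O(\sqrt{\log p})}/p$. The bound is unconditional. The algorithm may use unlimited time and memory, may know the constraint in advance, and may evict items from its shortlist. It may query the objective on any set of items that have arrived. The constraint is an intersection of $p$ general matroids. To our knowledge, the best previous unconditional bound for such shortlists was the constant $7/8+o(1)$.

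For additive objectives with weights in $\{0,1\}$, shortlists of size $Ck$ with $C\ge4$, and large enough $k$, we prove the bound $2^{O(\sqrt{\log p})}(\log\log C)^2/p$. Thus even in the additive case, improving the exponent of $p$ requires a constant $C$ that is doubly exponential in a power of $p$.

## 1 Introduction

A $p$-matchoid is a family of matroid constraints in which each item takes part in at most $p$ of the matroids. Examples are hypergraph matchings and intersections of $p$ matroids. For monotone submodular objectives, the offline greedy algorithm achieves ratio $1/(p+1)$ [11].

Two kinds of evidence say that the order $1/p$ is hard to beat. Substantially better ratios are computationally intractable [14], and in random-order streams they require memory linear in the length of the stream [3]. Both statements concern computational resources. Neither says how much is lost by having to decide online.

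**The shortlist model.** Agrawal, Shadravan and Stein [4] introduced a model that isolates this loss. The algorithm may remember everything it has seen, but its final solution must come from a shortlist, and an item can join the shortlist only when it arrives. For a cardinality constraint $k$, they obtained ratio $1-1/e-\epsilon-O(1/k)$ with a shortlist of size $O(k)$. They also proved that no algorithm beats $7/8+o(1)$ with a shortlist of size $o(n)$.

**Shortlists for $p$-matchoids.** Shadravan [19] extended the model to matroids and $p$-matchoids of rank $k$. For every fixed $\epsilon>0$, his algorithm uses a shortlist of size $O(k)$ and has ratio
$$\frac1{p+1}\left(1-e^{-(p+1)}-\epsilon-O(1/k)\right). \tag{1}$$
The model does not restrict time or memory, so the known bounds left room for a ratio independent of $p$. We rule this out and determine the optimal exponent of $p$.

### 1.1 Problem definition

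There are $n$ items, a $p$-matchoid on them, and a monotone submodular function $f$ with $f(\emptyset)=0$. The *rank* $k$ is the size of a largest feasible set, and $\mathrm{OPT}$ is the largest value of a feasible set. The items arrive in uniformly random order.

Since we prove impossibility results, we give the algorithm more power than it has in [19].

- It knows the items and all the matroids in advance.
- It is randomized, has unlimited time and memory, and may query $f$ on any set of items that have arrived.
- It maintains a shortlist of at most $\eta$ items. An item can be added only on arrival, but it can be evicted at any time to make room.

Let $\mathrm{ALG}$ be the expected value of the best feasible subset of the final shortlist. The algorithm has competitive ratio $c$ if $\mathrm{ALG}\ge c\cdot\mathrm{OPT}$ on every instance. We write $\log$ for the logarithm to base 2.

### 1.2 Our Results

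**Theorem 1.** *There is an absolute constant $K$ such that the following holds for all $k\ge p\ge2$ and $\eta\ge1$. For monotone submodular objectives on rank-$k$ intersections of $p$ matroids, every algorithm with a shortlist of size $\eta$ has competitive ratio at most*
$$\frac{2^{K\sqrt{\log p}}}{p}+\frac{2\log\eta}{k}.$$

An intersection of $p$ matroids is a $p$-matchoid. Combining Theorem 1 with (1) therefore gives the following.

**Corollary.** *There is a constant $C_0$ such that, for every $p\ge2$, all sufficiently large $k$, and all $\eta$ with $C_0k\le\eta\le2^{k/p}$, the optimal ratio for monotone submodular objectives on $p$-matchoids lies between $\Omega(1/p)$ and $2^{O(\sqrt{\log p})}/p$.*

In particular, shortlists of size $C(p)\,k$, or even $k^{C(p)}$, cannot improve the exponent, however fast $C(p)$ grows.

Our second theorem concerns additive objectives, as in the original matroid secretary problem.

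**Theorem 2.** *There is an absolute constant $K$ such that the following holds for all $p\ge2$, $C\ge4$ and $k\ge p\lceil\log C\rceil$. For additive objectives with weights in $\{0,1\}$ on rank-$k$ intersections of $p$ matroids, every algorithm with a shortlist of size $Ck$ has competitive ratio at most*
$$\frac{2^{K\sqrt{\log p}}\,(\log\log C)^2}{p}.$$

Hence, for fixed $\delta>0$, achieving ratio $p^{-1+\delta}$ for all large $k$ requires $\log\log C\ge p^{\delta/2-o(1)}$.

Both theorems allow evictions, so they also apply to the preemption model considered in [19], where $\eta=k$.

Our instances use general matroids, and we make no claim for intersections of partition matroids or of representable matroids. The instances of Theorem 1 have $2^{O(k\log p)}$ items. We do not know whether the factor $2^{O(\sqrt{\log p})}$ can be removed.

### 1.3 Related Work

The closest result is due to Fotakis, Platanos and Tolias [12], who improved bounds of [16, 18]. For algorithms *without* a shortlist, they prove the bound $2^{O(\sqrt{\log p})}/p$ on intersections of $p$ partition matroids, in every arrival order. Their instance has only $2^{O(p)}$ items. A shortlist of size $2^{O(p)}k$ can therefore hold all of it, or all of any direct sum of copies. We use their combinatorial construction as one ingredient (Lemma 1). The new difficulty is to keep $p$ fixed while the rank and the shortlist grow without bound.

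Random-order streaming is studied in [3, 7, 17]. The random-order impossibility results there rely on bounded memory, so they do not apply to our model. Without a shortlist, Abdi et al. [1] obtain the optimal ratio $1/e$ for monotone submodular objectives on one matroid. They also show that $1-1/e$ is the optimal limiting ratio under a cardinality constraint.

We borrow several ideas.

- Hiding a fully valuable group among many incompatible groups goes back to Babaioff, Immorlica and Kleinberg [5]; see also [16].
- Lemma 4 is a version of the matroid construction of Balcan and Harvey [6], with an arbitrary underlying matroid.
- Representing consistent local views by feasible sets is the idea of Feige et al. [10]. Bundling random tests follows Zuckerman [20].
- The first-moment argument for clustering in Lemma 6 is of a type familiar from random constraint satisfaction [2].

## 2 Description of the instances

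Let $\Delta$ be a sufficiently large integer, and put $h=\lceil\log(2\Delta)\rceil$. In Theorem 1 we will have $\Delta=p^{1-o(1)}$. All constants hidden in $O(\cdot)$ from now on are absolute.

The items are the pairs $(\theta,e)\in\Theta\times[k]$, where $|\Theta|=\Delta^k$. We call $e$ the *position* of the item, and we call $G_\theta=\{\theta\}\times[k]$ a *group*.

Each item is *live* independently with probability $1/\Delta$, and only live items have value. With constant probability some group is entirely live. However, an online algorithm can keep few live items from any one group. It therefore suffices to make every group feasible and valuable, while ensuring that little can be gained by mixing groups.

We measure how close a feasible set is to a group using the following notion. The set $\Theta$ will lie in a larger finite set $\mathcal C$, whose members we call *centers*.

**Definition 1 (keys).** A *key* is a function $\kappa$ on $\mathcal C\times[k]$. An item $(\theta,e)$ *agrees* with a center $c$ on $\kappa$ if $\kappa(\theta,e)=\kappa(c,e)$. The *cells* of $c$ are the $k$ pairs $(e,\kappa(c,e))$. For $J\subseteq\mathcal C$, let
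$$\operatorname{col}_\kappa(J)=k|J|-\bigl|\{(e,\kappa(c,e)):c\in J,\ e\in[k]\}\bigr|.$$
For a positive integer $\lambda$, the key is *$\lambda$-spread* if $\operatorname{col}_\kappa(J)\le k|J|/\lambda$ whenever $|J|\le2\lambda$.

Our main construction is the following.

**Proposition 1.** *Let $k\ge h\Delta$ and $I\ge1$ be integers, and let $\lambda_0=\lfloor\Delta/24\rfloor$. There are sets $\Theta\subseteq\mathcal C$ with $|\Theta|=\Delta^k$, a $2^I\lambda_0$-spread key $\kappa$, and at most $I\Delta\,2^{O(\sqrt{\log\Delta})}$ matroids on $\Theta\times[k]$ whose intersection has these properties.*

1. *Every group is feasible, and the rank is $k$.*
2. *For every feasible set $X$ there is a center $c$ such that all but $O(Ih^2k/\Delta)$ items of $X$ agree with $c$ on $\kappa$.*

Section 5 turns a $\lambda$-spread key into a submodular function. That step loses about $k/\sqrt\lambda$ at best, so we need spread $\Delta^2$. The partition matroids with which we start give spread only about $\Delta$.

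The main step is to double the spread at little cost. Suppose feasible sets must mostly agree with a center on a $\lambda$-spread key. We show that two more matroids can force agreement on any $R$-bit label, with $O(Rk/\lambda)$ exceptions. The number of matroids does not depend on $R$. Using an error-correcting code, $2\ell$ matroids then force agreement on a label of $\ell R/2$ bits, still with only $O(Rk/\lambda)$ exceptions. For $\ell$ of order $h^2\Delta$, a random label of this length serves as a key of spread $2\lambda$. In the next round we can therefore double $R$ without adding more exceptions than before.

## 3 Preliminaries

We use the standard fact that a matroid rank function is exactly an integer-valued monotone submodular function that vanishes on $\emptyset$ and has marginal values at most 1. Such a function can be pulled back along any map of ground sets.

**Lemma 1** (Fotakis, Platanos and Tolias [12, Theorem 4 and Section 4.4]). *For every sufficiently large $s$, there are at most $s\,2^{O(\sqrt{\log s})}$ unit-capacity partition matroids on $[2^s]\times[s]$ whose common independent sets are exactly the subsets of the sets $\{x\}\times[s]$.*

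Their construction has at least $s^s$ such sets. We keep $2^s$ of them.

**Lemma 2.** *For every sufficiently large $N$, there is a simple $20$-regular graph on $N$ vertices in which every set of $xN$ vertices meets at least $10Nx\bigl(1+\frac{1-x}2\bigr)$ edges.*

*Proof.* By Friedman's theorem [13], there is such a regular graph with second eigenvalue at most $2\sqrt{19}+1<10$. The spectral cut bound gives at least $10Nx(1-x)$ edges leaving the set. The number of edges meeting the set is $10Nx$ plus half the number leaving it. ∎

**Lemma 3.** *Let $Y$ be a sum of $M$ indicators, each equal to 1 with probability at most $\pi$ given the preceding ones. For every integer $t\ge1$, $\Pr[Y\ge t]\le\binom Mt\pi^t\le(eM\pi/t)^t$.*

This is a union bound over sets of $t$ indicators.

The next lemma lowers the rank of many sets at once. It follows the method of [6].

**Lemma 4.** *Let $r$ be a matroid rank function, and let $(L_c)$ be a finite family of subsets of its ground set. Write $L_J=\bigcup_{c\in J}L_c$. Let $k,\lambda$ be positive integers and let $a\ge2k/\lambda$. Suppose that*
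$$\sum_{c\in J}r(L_c)-r(L_J)\le a|J|/2\qquad\text{whenever }|J|\le2\lambda. \tag{2}$$
*Define*
$$g(X,J)=r(X\cup L_J)-\sum_{c\in J}r(L_c)+a|J|,\qquad u(X)=\min\Bigl\{k,\ \min_{|J|\le\lambda}g(X,J)\Bigr\}.$$
*Then $u$ is monotone and submodular, $u(\emptyset)=0$, its marginal values are at most 1, and $u(L_c)\le a$ for all $c$. If $a$ is an integer, $u$ is a matroid rank function.*

*Proof.* By (2), $g(X,J)\ge a|J|/2$ for $|J|\le2\lambda$. Since $g(\emptyset,\emptyset)=0$, this gives $u(\emptyset)=0$. It also gives $g(X,J)\ge k$ for $\lambda<|J|\le2\lambda$. Hence $u(X)\le g(X,J)$ for every $J$ with $|J|\le2\lambda$.

Monotonicity and the bound on marginal values are inherited from $r$. Also $u(L_c)\le g(L_c,\{c\})=a$.

For submodularity, take sets $X,X'$. If one of them has value $k$, the submodular inequality follows from monotonicity and $u\le k$. Otherwise let $J,J'$ attain the two minima. Since $r$ is monotone and submodular,
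$$g(X,J)+g(X',J')\ge g(X\cup X',J\cup J')+g(X\cap X',J\cap J').$$
The right side is at least $u(X\cup X')+u(X\cap X')$. ∎

### 3.1 How much of a group an algorithm can keep

We state the next lemma for several families of groups, as Theorem 2 requires.

**Lemma 5.** *Consider $\nu$ families, each consisting of $m=\Delta^k$ groups of $k$ items, with all groups disjoint. Each item is live independently with probability $1/\Delta$, and its status is revealed when it arrives.*

1. *Each family contains an entirely live group with probability more than $1/2$.*
2. *Fix an algorithm with a shortlist of size $\eta$. Let $Y_i$ be the largest number of live items from one group of family $i$ in its final shortlist. Then*
$$\frac1\nu\sum_i\mathbb E[Y_i]\le2+\frac{3k}\Delta+\log\Bigl(1+\frac{\eta\ln m}\nu\Bigr).$$

*Proof.* The probability in part 1 is $1-(1-1/m)^m\ge1-1/e$.

For part 2, generate the order from independent uniform arrival times $t_x\in[0,1]$. A group is *triggered* the first time that one of its live items arrives either

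- while the shortlist contains an item of that group, or
- after time $1-1/m$.

Let $E_G(t)$ be the event that the shortlist meets the group $G$ just before time $t$. The run before $t$ depends only on the items that have already arrived. So for $x\in G$,
$$\Pr[E_G(t)\mid t_x=t,\ x\text{ live}]=\Pr[E_G(t)\mid t_x>t]\le\frac{\Pr[E_G(t)]}{1-t}.$$
Moreover $\sum_G\Pr[E_G(t)]\le\eta$. Put $y=k/\Delta$. Summing over items, the expected number of triggered groups is at most
$$y\int_0^{1-1/m}\frac{\eta\,dt}{1-t}+y\nu=y(\eta\ln m+\nu).$$

For a triggered group $G$, let $Z_G$ be the number of its live items that arrive strictly after the trigger. Given the history up to the trigger, the statuses of the later items are still independent. So the conditional expectation of $2^{Z_G}$ is at most $(1+1/\Delta)^k\le e^y$. Let $W_i$ be the sum of $2^{Z_G}$ over the triggered groups of family $i$. Then
$$\sum_i\mathbb E[W_i]\le ye^y(\eta\ln m+\nu).$$

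If two live items of a group are in the final shortlist, the first was on the list when the second arrived. Thus an untriggered group contributes at most one live item, and a triggered group at most $2+Z_G$. It follows that $Y_i\le2+\log(1+W_i)$. Jensen's inequality and $1+ye^y\le e^{2y}\le2^{3y}$ finish the proof. ∎

## 4 Analysis of the construction

This section proves Proposition 1. Let $N=\lceil k/\Delta\rceil$, so that $h\le N\le2k/\Delta$. Fix a graph as in Lemma 2, with vertex set $V$ and $10N$ edges. Set
$$\beta=\frac1{40h},\qquad b=160\Delta h^2,\qquad Q=2^b,\qquad\Sigma=[Q].$$
Note that $Q^{\beta/4}=2^{\Delta h}$.

### 4.1 The centers

A *point* is a member of $V\times\Sigma$. We identify a word in $\Sigma^V$ with its set of $N$ points. We will declare some pairs of points over adjacent vertices to be *allowed*. A word *satisfies* an edge if its two points over that edge form an allowed pair. It is a *solution* if it satisfies every edge, and a *near-solution* if it satisfies all but at most a $\beta$ fraction of the edges.

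**Lemma 6.** *There are a choice of allowed pairs, a set $\Theta$ of $\Delta^k$ solutions, and a set of words $\mathcal C\supseteq\Theta$ such that:*

1. *Every near-solution differs from some member of $\mathcal C$ on at most $N/(2h)$ vertices.*
2. *Every nonempty $J\subseteq\mathcal C$ with $|J|\le\Delta$ has a member that shares at most $N/16$ points with the union of the other members.*

*Proof.* **Choosing the allowed pairs.** Put $\mu=10(1+\beta)$. Allow each pair of points over adjacent vertices independently with probability $\pi=Q^{-1/\mu}\Delta^{-8/\beta}$.

Call a set of points *thin* if it has at most $\Delta$ points over each vertex. Call a solution $\theta$ *good* if, for every thin $U$ disjoint from $\theta$, at most $\mu|U|+\beta N/4$ allowed pairs lie in $U\cup\theta$ and meet $U$.

Condition on a fixed word $\theta$ being a solution. This does not affect pairs that meet $U$. There are at most $(\Delta+1)^NQ^i$ thin sets of size $i$. Each has at most $10N(\Delta+1)^2$ candidate pairs. Apply Lemma 3 with $t=\lceil\mu i+\beta N/4\rceil$. For large $\Delta$, a given such set violates the condition with probability at most
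$$(\Delta^3\pi)^t\le Q^{-t/\mu}(4\Delta)^{-4t/\beta}\le Q^{-i}(4\Delta)^{-N-i}.$$
Summing over all thin sets and all $i\ge1$ gives at most $1/2$. The expected number of good solutions is therefore at least
$$\tfrac12Q^N\pi^{10N}=\tfrac12Q^{\beta N/(1+\beta)}\Delta^{-80N/\beta}\ge Q^{\beta N/2}.$$
The last step uses $\beta/(1+\beta)\ge3\beta/4$ and $2^{\Delta h}\ge2\Delta^{80/\beta}$. Fix allowed pairs with at least this many good solutions.

**Choosing $\Theta$ and $\mathcal C$.** Let $\theta$ be good, and let a solution $\theta'$ differ from it on $xN\le N/2$ vertices. Taking $U=\theta'\setminus\theta$ and using Lemma 2 gives
$$12.5\,xN\le\mu xN+\beta N/4,$$
so $x\le\beta/8$. Thus at most $2^NQ^{\beta N/8}\le Q^{\beta N/4}$ solutions lie within Hamming distance $N/2$ of $\theta$.

Greedy selection now gives at least $Q^{\beta N/4}=2^{\Delta hN}\ge\Delta^k$ good solutions at pairwise distance greater than $N/2$. Let $\Theta$ consist of $\Delta^k$ of them. Extend $\Theta$ to a maximal set $\mathcal C$ of near-solutions at pairwise distance greater than $N/2$.

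**An overlap inequality.** Every thin set $U$ contains at most $\mu|U|+\beta N/4$ allowed pairs. To see this, fix a good $\theta$, apply its defining property to $U\setminus\theta$, and note that $U\cap\theta$ contains at most $10|U\cap\theta|$ allowed pairs.

Let $\sigma_1,\dots,\sigma_j$ be near-solutions, with $j\le\Delta$. Let $a_i$ be the fraction of the points of $\sigma_i$ that lie in earlier words. The union of the words is thin and has $N\sum_i(1-a_i)$ points. By Lemma 2, $\sigma_i$ contains at least
$$10N\bigl[(1-a_i)(1+a_i/2)-\beta\bigr]$$
allowed pairs that meet its new points. These pairs are distinct for different $i$. Comparing their total with the upper bound for thin sets yields
$$\sum_{i=1}^j a_i(1-a_i)\le5\beta j. \tag{3}$$

For $j=2$, this gives $\min\{a_2,1-a_2\}\le20\beta=1/(2h)$. By maximality, every near-solution is within distance $N/2$ of a center, and hence within distance $N/(2h)$. This proves part 1. It also shows that two distinct centers share at most $N/(2h)$ points.

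**Proof of part 2.** For $J\subseteq\mathcal C$, let $\operatorname{ex}(J)=|J|-|\bigcup J|/N$. For $c\in J$, let $s_c$ be the fraction of the points of $c$ that lie in other members of $J$. Then
$$\operatorname{ex}(J)=\operatorname{ex}(J\setminus\{c\})+s_c,\qquad\sum_{c\in J}s_c\le2\operatorname{ex}(J).$$
It therefore suffices to prove that $\operatorname{ex}(J)\le|J|/32$ whenever $|J|\le\Delta$.

Let $J$ be a smallest counterexample, and put $j=|J|$. Minimality gives $s_c>1/32$ for all $c\in J$, and $\operatorname{ex}(J)\le j/32+1$.

At least $j/2$ members have $s_c\le1/2$. For $j\ge16$, this follows from $\sum_c s_c\le j/16+2\le3j/16$. For $j<16$, every member has $s_c\le15/(2h)\le1/2$.

Order $J$ uniformly at random. Each shared point of $c$ lies in an earlier word with probability at least $1/2$. So a member with $s_c\le1/2$ contributes at least $s_c/4>1/128$, in expectation, to the left side of (3). The expected left side is thus at least $j/256$. This exceeds $5\beta j$ for $h>32$, a contradiction. ∎

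Fix these sets $\Theta$ and $\mathcal C$. With $\gamma=320h^2$, we have
$$|\mathcal C|\le2^{bN}\le2^{\gamma k}. \tag{4}$$

### 4.2 The initial keys

**Lemma 7.** *There are at most $\Delta\,2^{O(\sqrt{\log\Delta})}$ partition matroids on $\Theta\times[k]$, and $h$ keys that are each $\lambda_0$-spread, such that:*

1. *Every group is a common independent set, and no common independent set has more than $k$ items.*
2. *For every common independent set $X$ there is a center $c$ such that all but at most $12N$ items of $X$ agree with $c$ on at least one of the $h$ keys.*

*Proof.* **Random tests.** A *test* consists of $40h^2$ uniformly random edges and $h$ *signatures*. Each signature is a sequence of $h$ uniformly random vertices, and all choices are independent. The *scope* of a test is the set of vertices in its edges and signatures. It has size at most $w=81h^2$.

Sample $2k$ tests. We require that each of the following statements hold for fewer than $12N$ of them.

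- **(T1)** For a given set $F$ of more than $10\beta N$ edges: the test has no edge in $F$.
- **(T2)** For a given $A\subseteq V$ with $|A|\le N/16$ and a given $i\in[h]$: the $i$-th signature lies inside $A$.
- **(T3)** For a given $A\subseteq V$ with $|A|\le N/(2h)$: every signature meets $A$.

For one test, each statement has probability at most $2^{-h}$. Since $2k\cdot2^{-h}\le N$, Lemma 3 bounds the failure probability of one requirement by $(e/12)^{12N}\le2^{-24N}$. There are at most $2^{10N}+(h+1)2^N\le2^{11N}$ requirements. So all of them hold with probability more than $3/4$.

Put $s=16w^2\Delta$. Color the vertices independently and uniformly with $4w^2$ colors. Discard a test if two distinct vertices of its scope have the same color, or if a vertex of its scope lies in at least $s$ other scopes.

The first event has probability at most $1/8$. A fixed vertex lies in at most $2kw/N\le2w\Delta$ other scopes in expectation, so the second event has probability at most $w\cdot2w\Delta/s=1/8$. By Markov's inequality, at least $k$ tests survive with probability at least $1/2$.

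Fix an outcome in which all requirements hold and at least $k$ tests survive. Assign $k$ surviving tests to the $k$ positions. Every vertex $v$ now lies in the scopes of at most $s$ positions $e$. Give these positions distinct numbers $\iota_v(e)\in[s]$.

**The keys.** The $i$-th key maps $(c,e)$ to the restriction of $c$ to the $i$-th signature of $e$.

Let $1\le|J|\le\Delta$, and take $c\in J$ as in Lemma 6(2). Let $A$ be the set of vertices at which $c$ agrees with another member of $J$. If $c$ shares its cell at position $e$ with another member, the $i$-th signature of $e$ lies inside $A$. By (T2), $\operatorname{col}(J)\le\operatorname{col}(J\setminus\{c\})+12N$. Induction gives
$$\operatorname{col}(J)\le12N|J|\le k|J|/\lambda_0.$$
Since $2\lambda_0\le\Delta$, the key is $\lambda_0$-spread.

**The matroids.** One partition matroid allows at most one item at each position.

Since $b\le s$, we have $\Sigma\subseteq[2^s]$. For each color and each matroid $\mathcal P$ of Lemma 1, define one more unit-capacity partition matroid. If the scope of $e$ has a vertex $v$ of that color, put $(\theta,e)$ in the part indexed by $v$ and by the part of $\mathcal P$ that contains $(\theta_v,\iota_v(e))$. Otherwise put $(\theta,e)$ in a part by itself.

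This gives at most $1+4w^2s\,2^{O(\sqrt{\log s})}=\Delta\,2^{O(\sqrt{\log\Delta})}$ matroids. By Lemma 1, every group is independent in all of them. This proves part 1.

Let $X$ be a common independent set. We may assume $|X|>12N$, since otherwise any center will do. By Lemma 1, any two items $(\theta,e),(\theta',e')\in X$ satisfy $\theta_v=\theta'_v$ at every vertex $v$ common to their scopes. So there is a word $\sigma$ that coincides with $\theta$ on the scope of $e$ for every $(\theta,e)\in X$.

The word $\sigma$ satisfies all edges of more than $12N$ tests. By (T1), it is a near-solution. By Lemma 6(1), it differs from some center $c$ on a set $A$ of at most $N/(2h)$ vertices. By (T3), all but at most $12N$ items of $X$ have a signature that avoids $A$. Each such item agrees with $c$ on the corresponding key. ∎

### 4.3 Checking a long label with two matroids

We first construct two matroids of small rank on a large set of labels. Any one label can be separated from all the others by two flats, one from each matroid.

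**Lemma 8.** *Let $R\ge1$ and $Z=\{0,1\}^R$. There are matroid rank functions $r_1,r_2$ on $Z$, both bounded by $9R$, and for each $z\in Z$ a partition $Z\setminus\{z\}=H^1_z\cup H^2_z$, such that*
$$r_i(H^i_z\cup\{z\})=r_i(H^i_z)+1\qquad(i=1,2).$$

*Proof.* Let $t=2R+1$. Following Erdős's Ramsey argument [9], color each ordered pair of distinct labels with 1 or 2, independently and uniformly. The expected number of pairs of disjoint $t$-sets $W,W'$ with $W\times W'$ monochromatic is at most $2\cdot2^{2Rt-t^2}<1$. Fix a coloring with no such pair. Let $H^i_z$ be the set of labels $z'$ such that $(z,z')$ has color $i$.

Fix $i$ and drop it from the notation. For $W\subseteq Z$, put $H_W=\bigcap_{z\in W}H_z$, with $H_\emptyset=Z$. The set $H_W$ is disjoint from $W$, so $|H_W|<t$ whenever $|W|\ge t$. Define
$$\phi(X,W)=3t-|W|+|X\setminus H_W|,\qquad r(X)=\min\Bigl\{|X|,\ \min_{|W|<t}\phi(X,W)\Bigr\}.$$
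If $t\le|W|\le2t$, then $\phi(X,W)\ge|X|$. Therefore
$$r(X)\le\phi(X,W)\qquad\text{whenever }|W|\le2t. \tag{5}$$

The function $r$ is integer-valued and monotone, vanishes on $\emptyset$, and has marginal values at most 1. Taking $W=\emptyset$ shows that $r\le3t\le9R$.

For submodularity, take sets $X,X'$. If $r(X)=|X|$, add the inequalities $r(X\cup X')\le r(X')+|X\setminus X'|$ and $r(X\cap X')\le|X\cap X'|$. The case $r(X')=|X'|$ is symmetric.

Otherwise let $W,W'$ attain the two minima. We have $H_{W\cup W'}=H_W\cap H_{W'}$ and $H_{W\cap W'}\supseteq H_W\cup H_{W'}$. Counting the contribution of each label gives
$$\phi(X,W)+\phi(X',W')\ge\phi(X\cup X',W\cap W')+\phi(X\cap X',W\cup W').$$
By (5), the right side is at least $r(X\cup X')+r(X\cap X')$. So $r$ is a matroid rank function.

It remains to show that adding $z$ raises the rank of $H_z$. This is clear if $r(H_z\cup\{z\})=|H_z|+1$. Otherwise let $W$ attain the minimum for $H_z\cup\{z\}$. We claim that
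$$\phi(H_z,W\cup\{z\})\le\phi(H_z\cup\{z\},W)-1.$$
If $z\notin W$, adding $z$ increases $|W|$ and leaves $H_z\setminus H_W$ unchanged. If $z\in W$, then $z\notin H_W$, so $z$ is counted on the right and not on the left. The claim and (5) give $r(H_z)\le r(H_z\cup\{z\})-1$. ∎

We now place a copy of these matroids in every cell of a spread key.

**Lemma 9.** *Let $\kappa$ be a $\lambda$-spread key. Let $z:\mathcal C\times[k]\to\{0,1\}^R$ be any key, and put $a=\lceil18Rk/\lambda\rceil$. There are two matroids on $\Theta\times[k]$ such that:*

1. *Every group is independent in both.*
2. *For every common independent set $X$ and every center $c$, at most $2a$ items of $X$ agree with $c$ on $\kappa$ but not on $z$.*

*Proof.* Fix $i\in\{1,2\}$. Let $r$ be the rank function of the direct sum of copies of $r_i$, one for each cell of $\kappa$. Map the item $(\theta,e)$ to the label $z(\theta,e)$ in the copy indexed by $(e,\kappa(\theta,e))$. Let $P_\theta$ be the image of $G_\theta$.

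For a center $c$, let $L_c$ be the union over $e\in[k]$ of the sets $H^i_{z(c,e)}$, each taken in the copy indexed by $(e,\kappa(c,e))$.

Each copy has rank at most $9R$. So for $|J|\le2\lambda$,
$$\sum_{c\in J}r(L_c)-r(L_J)\le9R\operatorname{col}_\kappa(J)\le a|J|/2.$$
Lemma 4 gives a matroid rank function $u$ with $u(L_c)\le a$ for every center $c$. Our $i$-th matroid is the pullback of $u$ to the items.

An item that agrees with $c$ on $\kappa$ but not on $z$ is mapped into $L_c$ for one of the two values of $i$. This proves part 2.

For part 1, we show that $g(P_\theta,J)\ge k$ whenever $|J|\le\lambda$. By Lemma 8, no label is a loop. Hence $g(P_\theta,\emptyset)=k$.

Let $J$ be nonempty, and put $J'=J\cup\{\theta\}$, so that $|J'|\le2|J|\le2\lambda$. We claim that
$$r(P_\theta\cup L_J)\ge k+\sum_{c\in J}r(L_c)-9R\operatorname{col}_\kappa(J'). \tag{6}$$
Split the quantity $k+\sum_{c\in J}r(L_c)$ among the cells. In each of its cells, a center $c\in J$ contributes the rank of its set $H^i_{z(c,e)}$. In addition, $\theta$ contributes 1 in each of its cells.

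Consider a cell shared by $j\ge1$ members of $J'$. If $\theta$ is one of them, the rank of $P_\theta\cup L_J$ in that cell is at least the whole contribution of $\theta$. When $\theta\in J$, this is exactly the separation property of Lemma 8. If $\theta$ is not one of them, the rank is at least the contribution of any one member. In either case, the other members contribute at most $9R(j-1)$. Summing over cells proves (6).

Consequently,
$$g(P_\theta,J)\ge k-18Rk|J|/\lambda+a|J|\ge k.$$
So $u(P_\theta)=k$, and $G_\theta$ is independent. ∎

### 4.4 Doubling the spread

**Lemma 10.** *For every positive integer $\lambda$, there is a $\lambda$-spread key whose values are strings of $B=(\gamma+5)\lambda$ bits.*

*Proof.* Choose all values independently and uniformly. Fix $J$ of size $j$ with $1\le j\le2\lambda$, and expose its $kj$ values one at a time. Each repeats an earlier value at the same position with conditional probability at most $2\lambda2^{-B}$. The number of repetitions is $\operatorname{col}(J)$.

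Put $t=\lceil kj/\lambda\rceil$. By Lemma 3,
$$\Pr[\operatorname{col}(J)>kj/\lambda]\le(6\lambda^22^{-B})^t.$$
By (4), there are at most $2^{\gamma kj}\le2^{\gamma\lambda t}$ sets of size $j$. The probability that one of them fails is at most $(6\lambda^22^{-5\lambda})^t\le1/(4\lambda)$. Summing over $j$ gives at most $1/2$. ∎

*Proof of Proposition 1.* Start with the matroids and the $h$ initial keys of Lemma 7. For $1\le i\le I$, let $\lambda_i=2^i\lambda_0$, and take a $\lambda_i$-spread key $\kappa_i$ from Lemma 10. Set
$$\ell=4(\gamma+5)\lambda_0=O(h^2\Delta),\qquad R_0=\lceil\log\ell\rceil=O(h).$$

We describe how to *link* a $\lambda_{i-1}$-spread key $\kappa'$ to $\kappa_i$. Let $R=2^{i-1}R_0$. Since $\ell\le2^R$, there is a Reed–Solomon code of length $\ell$ and dimension $\ell/2$ over the field with $2^R$ elements. Its distance exceeds $\ell/2$. It encodes $\ell R/2\ge(\gamma+5)\lambda_i$ bits, so we can encode the values of $\kappa_i$ injectively.

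Each of the $\ell$ code symbols is an $R$-bit key. Apply Lemma 9 to $\kappa'$ and each of these keys, and add the resulting $2\ell$ matroids. In all these applications,
$$a=\lceil18R_0k/\lambda_0\rceil=O(hk/\Delta),$$
independently of $i$.

Let $X$ be independent in these matroids, and let $c$ be any center. An item that agrees with $c$ on $\kappa'$ but not on $\kappa_i$ disagrees with $c$ on more than $\ell/2$ code symbols. Each symbol accounts for at most $2a$ such items of $X$. So $X$ contains at most $4a$ such items.

Link each of the $h$ initial keys to $\kappa_1$, and link $\kappa_{i-1}$ to $\kappa_i$ for $2\le i\le I$. This adds $2\ell(h+I-1)=O(Ih^3\Delta)$ matroids. All groups remain feasible, so the rank is still $k$.

Given a feasible set $X$, take the center $c$ from Lemma 7. The number of items of $X$ that disagree with $c$ on $\kappa_I$ is at most
$$12N+4a(h+I-1)=O(Ih^2k/\Delta).$$
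Thus $\kappa=\kappa_I$ has the required properties. ∎

## 5 Submodular objectives

A feasible set may still contain many items from different groups that agree with its center. The objective will make these items nearly worthless.

**Lemma 11.** *Take the system of Proposition 1 with $I=2h$. There is a monotone submodular function $f$ with $f(\emptyset)=0$ such that $f(G_\theta)=k$ for every $\theta\in\Theta$, and every feasible set $X$ satisfies*
$$f(X)\le\max_{\theta\in\Theta}|X\cap G_\theta|+O(h^3k/\Delta).$$

*Proof.* The key $\kappa$ is $\lambda$-spread for $\lambda=4^h\lambda_0\ge\Delta^2$. Let $L_c$ be the set of cells of $c$. Let $r$ be the cardinality function on cells, and put $a=2k/\lambda$. Condition (2) is then exactly the spread condition.

For $\omega\subseteq\mathcal C$, let $u_\omega$ be the function that Lemma 4 gives for the family $(L_c)_{c\notin\omega}$. Then $u_\omega(L_c)\le a$ for $c\notin\omega$.

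For $c\in\omega$, we have $u_\omega(L_c)=k$. Indeed, $g(L_c,\emptyset)=k$, and every nonempty $J\subseteq\mathcal C\setminus\omega$ with $|J|\le\lambda$ satisfies
$$g(L_c,J)=k-\operatorname{col}_\kappa(J\cup\{c\})+a|J|\ge k.$$

Now let $\omega$ contain each center independently with probability $1/\Delta$. Define
$$f(X)=\Delta\cdot\mathbb E_\omega\Bigl[u_\omega\bigl(\{(e,\kappa(\theta,e)):(\theta,e)\in X,\ \theta\in\omega\}\bigr)\Bigr].$$
This is a nonnegative combination of monotone submodular functions. Each item has value at most 1, and $f(G_\theta)=\Delta\cdot\frac1\Delta\cdot k=k$.

Let $X$ be feasible, and take its center $c$ from Proposition 1. Let $X'$ consist of the items $(\theta,e)\in X$ with $\theta\ne c$ that agree with $c$ on $\kappa$. All their cells lie in $L_c$. We bound the term inside the expectation for $X'$.

- If $c\notin\omega$, it is at most $a$.
- If $c\in\omega$, it is at most the number of items $(\theta,e)\in X'$ with $\theta\in\omega$. The conditional expectation of that number is $|X'|/\Delta\le k/\Delta$.

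Hence
$$f(X')\le\Delta\Bigl(a+\frac1\Delta\cdot\frac k\Delta\Bigr)\le\frac{3k}\Delta.$$
Every other item of $X$ either has $\theta=c$ or is one of the $O(h^3k/\Delta)$ items that disagree with $c$. Subadditivity completes the proof. ∎

**Theorem 1 (restated).** *For $k\ge p\ge2$ and monotone submodular objectives on rank-$k$ intersections of $p$ matroids, a shortlist of size $\eta\ge1$ gives ratio at most $2^{K\sqrt{\log p}}/p+2\log\eta/k$.*

*Proof.* The system of Lemma 11 uses at most $\Delta\,2^{K_1\sqrt{\log\Delta}}$ matroids, for an absolute constant $K_1\ge2$. Put
$$\Delta=\bigl\lfloor p\,2^{-K_1\sqrt{\log p}}\bigr\rfloor.$$
By choosing $K$ large, we may assume that $p$, and hence $\Delta$, is large. Then $h\Delta\le p\le k$. So the system exists and uses at most $p$ matroids. Add free matroids to make the number exactly $p$.

Let $\Lambda$ be the random set of live items. Give the algorithm the monotone submodular objective $X\mapsto f(X\cap\Lambda)$. Its values on items that have arrived are determined by the statuses of those items. So Lemma 5 applies with $\nu=1$.

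Part 1 of that lemma gives $\mathbb E_\Lambda[\mathrm{OPT}]\ge k/2$. Apply Lemma 11 to the live items of the algorithm's solution. Together with Lemma 5(2), this gives
$$\mathbb E_\Lambda[\mathrm{ALG}]\le O(h^3k/\Delta)+2+\frac{3k}\Delta+\log(1+\eta k\ln\Delta)\le O(h^3k/\Delta)+\log\eta.$$
Here we used $\log k=O(hk/\Delta)$, which holds because $k\ge\Delta$.

A competitive ratio holds on every instance, and therefore also on average over $\Lambda$. It is thus at most $O(h^3/\Delta)+2\log\eta/k$. Finally, $h^3/\Delta\le2^{O(\sqrt{\log p})}/p$. ∎

## 6 Additive objectives

For an additive objective, we keep doubling the spread until the key identifies the group. The matroids alone then prevent mixing.

**Lemma 12.** *Take the system of Proposition 1 with $I=\lceil\log k\rceil+2$. Every feasible set has all but $O(Ih^2k/\Delta)$ of its items in one group.*

*Proof.* The key is $\lambda$-spread with $\lambda>2k$. So every pair $J$ of centers has $\operatorname{col}_\kappa(J)<1$, which means that distinct centers share no cell. An item $(\theta,e)$ therefore agrees with $c$ only if $\theta=c$. ∎

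**Theorem 2 (restated).** *For $p\ge2$, $C\ge4$, $k\ge p\lceil\log C\rceil$ and $\{0,1\}$ weights on rank-$k$ intersections of $p$ matroids, a shortlist of size $Ck$ gives ratio at most $2^{K\sqrt{\log p}}(\log\log C)^2/p$.*

*Proof.* Let $K_2\ge2$ be such that Proposition 1 uses at most $I\Delta\,2^{K_2\sqrt{\log\Delta}}$ matroids. Put
$$k_0=p\lceil\log C\rceil,\qquad I=\lceil\log k_0\rceil+2,\qquad\Delta=\bigl\lfloor p\,2^{-K_2\sqrt{\log p}}/I\bigr\rfloor.$$
Then $I=O(\log p\cdot\log\log C)$.

If $\Delta$ is below the absolute constant that our construction needs, the claimed bound exceeds 1 for large enough $K$. Otherwise $h\Delta\le p\le k_0$, and Lemma 12 gives a system of rank $k_0$ with at most $p$ matroids.

Take $\nu=\lfloor k/k_0\rfloor$ disjoint copies of this system, forming the direct sum of corresponding matroids. Add $k-\nu k_0$ items of weight zero that are coloops in every matroid. The rank is now $k$, and $\nu k_0\ge k/2$. The added items carry no information, so they do not affect Lemma 5. In the copies, give weight 1 to the live items and weight 0 to the others.

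By Lemma 5(1), the expected optimum is at least $\nu k_0/2$. Since $\eta/\nu\le2Ck_0$, Lemmas 5(2) and 12 bound the algorithm's expected value, averaged over the copies, by
$$O(Ih^2k_0/\Delta)+2+\frac{3k_0}\Delta+\log(1+2Ck_0^2\ln\Delta)=O(Ih^2k_0/\Delta).$$
The last step uses $\log C\le k_0/p\le k_0/\Delta$ and $\log k_0=O(hk_0/\Delta)$.

The competitive ratio is therefore
$$O(Ih^2/\Delta)\le\frac{I^2\,2^{O(\sqrt{\log p})}}p\le\frac{2^{O(\sqrt{\log p})}(\log\log C)^2}p.\qquad∎$$

Some restriction on $\eta$ is needed for such a result. For additive objectives, Huang and Ward [15] maintain an exact optimum in a stream while storing a number of items that depends only on $p$ and $k$. A related question, on preserving the optimum when items are active at random, is studied by Dughmi, Kalayci and Patel [8]. It remains open whether shortlists of size $C(p)\,k$ give a ratio independent of $p$ for additive objectives on all $p$-matchoids. Theorem 2 shows that this would require $C(p)\ge2^{2^{p^{1/2-o(1)}}}$.
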